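# Evolutionary Annealing Can Match Clairvoyant Selection on Landscapes with Few Slow Modes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simulated annealing, tempering, and genetic algorithms with local search differ largely in how they select the points to continue from. This paper shows that, under two assumptions, one rule for selecting from an archive matches all others up to polynomial overhead. First, the Metropolis chain has at most $k$ slow eigenvalues on every cell of a fixed partition tree of a finite space. Second, each offspring is relaxed by that chain for a prescribed polynomial number of steps. A variant of evolutionary annealing then builds a mixture distribution that dominates, up to a polynomial factor and a small error, the output of every scheme with the same operators and a given budget. This includes schemes with crossover and schemes whose selection rule knows the entire fitness function. The algorithm therefore optimizes, or samples a Boltzmann distribution, whenever any such scheme can. The first assumption holds for a minimum of $k$ Lipschitz convex functions on a fine grid. On an explicit family of landscapes the algorithm takes polynomial time, while every method that uses the same proposals and selects on fitness alone takes exponential time.**

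## I. Introduction

A search heuristic must repeatedly decide which of its earlier results to build on. Fitness is an unreliable guide to this decision. A region that leads to the optimum may look poor at intermediate temperatures, or it may look exactly like a far larger region that leads nowhere. A clairvoyant rule that knew the whole landscape would make neither mistake. It is natural to ask how much of that advantage a black-box algorithm can recover.

Lockett and Miikkulainen [1] proposed evolutionary annealing as a way to improve on both simulated annealing and genetic algorithms. It selects from the entire history of the search and divides the Boltzmann weight of each point by a *region weight*, obtained by counting nearby points or from a partition tree. Their guarantee is asymptotic and makes no comparison with other algorithms. They left open the rate of convergence and the choice of region weights in non-metric spaces, and they questioned whether counting is feasible in high dimension.

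This paper proves that a variant of their method recovers the whole advantage of clairvoyance, up to polynomial overhead, on landscapes with few slow modes. The variant is called *spanning evolutionary annealing* (SEA). It is given a list of mutation and crossover operators, each followed by a sufficiently long Metropolis run at some temperature. There are three results.

1. If any selection rule can use these operators to reach a given fitness, or to sample a Boltzmann distribution, with $N$ offspring, then SEA does the same. Its cost is polynomial in $N$, the dimension, the number of slow modes, and the other parameters listed in Theorem IV.1.
2. SEA can follow a basin through temperatures at which its Boltzmann weight is exponentially small, provided that it is metastable there (Theorem IV.8). Standard polynomial guarantees for tempering exclude this situation.
3. No rule that sees only fitness values has the first property, even when the only operator is a Metropolis run at one temperature (Theorem V.2).

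The results concern SEA, not the original algorithm of [1]. The polynomials have high degree, and no claim is made about practical performance.

## II. Background

This section fixes notation for annealing and reviews the closest earlier results.

### A. Simulated Annealing and Tempering

Let $X=\{0,1\}^L$, and let $f:X\to[0,F]$ be the fitness function to be minimized. The strings may encode any objects, and no metric is used. The annealing distribution at inverse temperature $\beta\in[0,\beta_{\max}]$ is $\pi_\beta(x)=e^{-\beta f(x)}/Z_\beta$. Given a symmetric stochastic proposal matrix $S$, the lazy Metropolis chain is

$$P_\beta(x,y)=\tfrac12 S(x,y)\min\{1,e^{-\beta(f(y)-f(x))}\},\qquad y\ne x. \tag{1}$$

For $E\subseteq X$, the restricted chain $P_{\beta,E}$ also rejects all moves that leave $E$. It is reversible for $\pi_\beta(\cdot\mid E)$, and its eigenvalues lie in $[0,1]$. The subscript $\beta$ is dropped when it is fixed. Set $\Lambda=\lceil L+\beta_{\max}F\rceil$, so that $|X|\le e^\Lambda$ and $\pi_\beta(x)\ge e^{-\Lambda}$.

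Simulated annealing converges under logarithmic cooling, at a pace set by the barrier heights [2]. Polynomial bounds for multimodal targets are known for tempering [3], [5] and for sequential Monte Carlo [6]. They rely on *persistence*: a mode that matters at the final temperature must keep inverse-polynomial weight at all higher temperatures. Without persistence, tempering can be exponentially slow [4]. The guarantee for "go with the winners" on trees [7] likewise depends on a balance parameter.

Other results assume advice about the modes. Koehler, Lee, and Vuong [8] show that a chain with $k$ slow eigenvalues mixes when started from $\tilde O(k/\epsilon^2)$ samples of its target. Lee and Santana-Gijzen [9] use a warm start for each mode, under an assumption on tilted component weights. These results analyze particular samplers. The theorem below compares one algorithm with all selection rules, and that algorithm must discover the modes itself.

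### B. Region Weights and Related Ideas

Evolutionary annealing selects a point $a$ with probability proportional to $e^{-\beta f(a)}/c(a)$, where $c(a)$ measures how densely the surroundings of $a$ have been sampled. In high dimension, two samples from one basin are typically far apart, so counting neighbors reveals little. Recent methods instead fit densities to clusters [10] or discriminate between distributions of trajectories [11].

Several ingredients used here are borrowed. Multiplying conditional frequencies along a tree goes back to Knuth [12] and to Jerrum, Valiant, and Vazirani [13]. Archiving by novelty is due to Lehman and Stanley [14]. Barycentric spanners [15] have been used to explore low-rank decision processes, given a class of candidate features [16], and to learn low-rank sequence models from conditional queries [17]. The one-step sampling bound in Lemma IV.2 is a nonstationary counterpart of [8], and Lemma IV.3 adapts the local stationarity argument of [18] to signed measures. The key additional step is Lemma IV.4, which allows offspring distributions far from equilibrium to be compared without features or conditional queries.

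## III. Spanning Evolutionary Annealing

Measures on $X$ are written as row vectors, and $\|\cdot\|$ is the $\ell^1$ norm. The notation

$$\mu\le_\epsilon\nu\quad\text{means}\quad\sum_x(\mu(x)-\nu(x))^+\le\epsilon .$$

This relation is preserved by averaging and by applying a stochastic matrix to both sides. Errors add when two such relations are chained. Numerical parameters of the algorithm are set in Section IV.

### A. Basic Algorithm

The algorithm receives a start point $x_0$ and $J$ *operators* $o=(V_o,\beta_o,t_o)$. Here $V_o(x,y;\cdot)$ is an arbitrary distribution that can be sampled given parents $x$ and $y$. It may be a crossover, a mutation, a copy of $x$, or a random restart. Its result is *relaxed* by $t_o$ Metropolis steps. A *mating* $a=(o,x,y)$ thus has offspring distribution

$$K_a=V_o(x,y;\cdot)\,P_{\beta_o}^{t_o}. \tag{2}$$

The archive holds a list $A_o$ of matings for each operator. It defines the mixture

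$$c=\delta_{x_0}+\sum_o\sum_{a\in A_o}K_a,\qquad \nu=c/\|c\|, \tag{3}$$

where $\delta_{x_0}$ is a point mass. To sample $\nu$, choose one term uniformly and execute it. The *novelty* of a mating $a$ with operator $o$ is

$$d(a)=\min_{\sigma\in[-1,1]^{A_o}}\Big\|K_a-\sum_{b\in A_o}\sigma_bK_b\Big\|. \tag{4}$$

Algorithm 1 adds novel matings until they become hard to find.

**Algorithm 1** Spanning Evolutionary Annealing

```
A_o ← ∅ for every operator o
repeat                                         (one generation)
  draw R independent pairs (x, y) from ν × ν
  for each pair and each o, compute the novelty
    estimate d̂ of (o, x, y) and of (o, x, x)
  if some mating has d̂ > 2δ, add one such mating to its list
until nothing was added, or some list has m entries
return ν
```

Equation 4 cannot be evaluated directly, because $K_a$ is available only through samples from an exponentially large space. The estimate $\hat d$ is built from region weights, as described next.

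### B. Partitioning the Space

A *cell* of level $j$ is the set of strings with a given prefix of length $j$. The cells form a binary tree with root $X$ and singleton leaves. Write $E_j(x)$ for the level-$j$ cell that contains $x$.

A fixed population would soon be exhausted on the way down this tree, so it is replenished in each cell. The *count tree* of a distribution $\mu$ at $\beta$, with population size $p$, is defined as follows.

1. Let $\mu_0$ be the empirical measure of $p$ independent draws from $\mu$.
2. For $j=0,\dots,L-1$ and each level-$j$ cell $E$ with $\mu_j(E)>0$, draw $p$ independent points from $\mu_j(\cdot\mid E)P_{\beta,E}^s$. Let $\xi_E$ be their empirical measure, and set $\mu_{j+1}=\sum_E\mu_j(E)\xi_E$.

The result is the random probability distribution $q=\mu_L$, given by

$$q(x)=\prod_{j=0}^{L-1}\xi_{E_j(x)}\big(E_{j+1}(x)\big). \tag{5}$$

The product stops at its first zero factor. Each $\xi_E$ is generated when first needed and then stored. Sampling from $q$, or evaluating $q(x)$ exactly, therefore takes at most $Lps$ Metropolis steps.

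To estimate $d(a)$, build a fresh count tree $q_b$ of $K_b$ at $\beta_o$ for each $b\in A_o\cup\{a\}$. Let $\bar q$ be their average, draw $w_1,\dots,w_r$ independently from $\bar q$, and solve the linear program

$$\hat d(a)=\min_{\sigma\in[-1,1]^{A_o}}\frac1r\sum_{i=1}^r\frac{|q_a(w_i)-\sum_b\sigma_bq_b(w_i)|}{\bar q(w_i)}. \tag{6}$$

To sample $\pi_\beta$ once Algorithm 1 has stopped, build a count tree $q$ of $\nu$ at $\beta$ and draw a population from $q$. Select one member $x$ with probability proportional to

$$e^{-\beta f(x)}/q(x). \tag{7}$$

This is the annealed selection rule of [1], with $q$ as the region weight. The population average $\hat Z$ of these weights estimates $Z_\beta$.

## IV. Convergence Properties

The mixture returned by SEA covers the output of every competing scheme under two conditions: (1) each cell has few slow modes, and (2) relaxation is long enough for the fast modes to die out. This section makes the conditions precise, proves the theorem, and derives rates for optimization and sampling.

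### A. Conditions and Main Theorem

The first condition limits the number of metastable states. It places no limit on how long the chain stays in them.

**Definition 1.** *For positive integers $k$ and $\tau$, the function $f$ is $(k,\tau)$-modal at $\beta$ if, for every cell $E$ including $X$, the matrix $P_{\beta,E}$ has at most $k$ eigenvalues greater than $1-1/\tau$, counted with multiplicity.*

The competitors share the operators of SEA but are unrestricted in how they select.

**Definition 2.** *A scheme with $N$ offspring starts from $z_0=x_0$. At step $n=1,\dots,N$ it chooses an operator $o$ and indices $i,j<n$, and draws $z_n$ from $K_{(o,z_i,z_j)}$ with fresh randomness. It then outputs one of $z_0,\dots,z_N$. All choices may depend on the whole function $f$, on the past of the run, and on private randomness.*

Stagewise simulated annealing, parallel tempering, population annealing, and genetic algorithms with Metropolis local search are all schemes, provided that they complete each relaxation before acting on it.

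Fix $N\ge1$ and $\epsilon\in(0,1/2)$, and put $\delta=\epsilon/(14N)$. Let $m$ be the least positive integer with $2^m>(1+2m/\delta)^k$, so that $m=O(k\log(kN/\epsilon))$. Set

$$M=Jm,\qquad \eta=\frac{\delta}{4m},\qquad s=2\tau\Lambda,\qquad \theta=\frac1{196L^2s^2\Lambda^3},$$

$$\rho=\frac{\epsilon}{2N^2M^2},\qquad R=\Big\lceil\frac1\rho\ln\frac{2M}\epsilon\Big\rceil,\qquad \gamma=\frac{\epsilon}{4JRM}.$$

The required relaxation length is

$$t_0=\Big\lceil\frac{\Lambda+\ln(1/\eta)}{\theta}\Big\rceil=O\Big(L^2\tau^2\Lambda^5\big(\Lambda+\log\tfrac{kN}{\epsilon}\big)\Big). \tag{8}$$

It grows only logarithmically with $N$. A competitor may therefore have far more offspring than relaxation steps, and may use them to select rare barrier crossings.

**Theorem IV.1.** *Suppose that, for every operator $o$, the function $f$ is $(k,\tau)$-modal at $\beta_o$ and $t_o\ge t_0$. With probability at least $1-\epsilon$, Algorithm 1 returns a mixture $\nu$ of at most $M$ terms such that the output distribution $\mu$ of every scheme with $N$ offspring satisfies*

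$$\mu\le_\epsilon D\nu,\qquad D=(N+1)M=O\big(NJk\log(kN/\epsilon)\big). \tag{9}$$

*The number of arithmetic operations and of calls to $f$, $S$, and the $V_o$ is polynomial in $J$, $k$, $\tau$, $\Lambda$, $N$, $1/\epsilon$, and $\max_o t_o$.*

### B. Accuracy of the Region Weights

Fix a $\beta$ at which $f$ is $(k,\tau)$-modal. Let $H_j$ be the block-diagonal matrix with blocks $P_E^s$ on the level-$j$ cells, so that $H_L=I$. Put $Q=H_0H_1\cdots H_{L-1}$, and note that $\pi Q=\pi$. The first lemma shows that a count tree approximates a fixed linear image of its input.

**Lemma IV.2.** *For every distribution $\mu$, its count tree satisfies $\mathbb E\|q-\mu Q\|\le(L+1)\sqrt{6k/p}$.*

*Proof:* The first step is to show that every cell $E$ satisfies

$$\sum_{z\in E}\max_{x\in E}P_E^s(x,z)\le3k. \tag{10}$$

Write $\pi_E=\pi(\cdot\mid E)$ and expand $P_E^s(x,z)=\sum_i\lambda_i^s\phi_i(x)\phi_i(z)\pi_E(z)$ in orthonormal eigenfunctions. Let $G$ collect the terms with $\lambda_i>1-1/\tau$. Since $\sum_i\phi_i(x)^2=1/\pi_E(x)$, the Cauchy–Schwarz inequality gives

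$$|P_E^s(x,z)-G(x,z)|\le e^{-s/\tau}\sqrt{\pi_E(z)/\pi_E(x)}\le e^{-3\Lambda/2}\le1/|E|.$$

Hence each row of $G$ has norm at most 2, and $G$ has rank at most $k$. Among the rows, choose a basis of the row space with the largest absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $\sum_z\max_x|G(x,z)|\le2k$, and Equation 10 follows.

Next let $\xi$ be the empirical measure of $p$ independent draws from a distribution $\chi$ on $E$. Let $H$ be stochastic, and put $h(z)=\max_{x\in E}H(x,z)$. The variance of $(\xi H)(z)$ is at most $h(z)(\chi H)(z)/p$. By Cauchy–Schwarz,

$$\mathbb E\|(\xi-\chi)H\|\le\Big(\frac1p\sum_zh(z)\Big)^{1/2}. \tag{11}$$

Finally, telescope:

$$q-\mu Q=(\mu_0-\mu)H_0\cdots H_L+\sum_{j=0}^{L-1}(\mu_{j+1}-\mu_jH_j)H_{j+1}\cdots H_L.$$

Stochastic matrices do not increase the norm, so the first term has expected norm at most $\sqrt{3k/p}$. In the other terms,

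$$\mu_{j+1}-\mu_jH_j=\sum_E\mu_j(E)\big(\xi_E-\mu_j(\cdot\mid E)P_E^s\big).$$

Condition on $\mu_j$ and apply Equation 11 in each $E$ with $H=H_{j+1}$. The cell $E$ has two children, so $\sum_zh(z)\le6k$. The weights $\mu_j(E)$ sum to one, so each term has expected norm at most $\sqrt{6k/p}$. ∎

The map $Q$ distorts its input, and the distortion may be much larger than $\delta$. It must be shown that $Q$ cannot erase a difference between relaxed distributions. For a signed measure $v$ and a chain $P$, define the *imbalance*

$$\mathcal I(v)=\sum_{x,y}|v(x)P(x,y)-v(y)P(y,x)|.$$

**Lemma IV.3.** *If $P$ is reversible for a distribution $\pi\ge e^{-\Lambda}$, then $\mathcal I(v)^2\le12\Lambda\|v\|\,\|v-vP\|$.*

*Proof:* Normalize $\|v\|=1$ and put $u=v/\pi$, so that $\mathcal I(v)=\sum_{x,y}\pi(x)P(x,y)|u(x)-u(y)|$. Let $\psi(a)=\operatorname{sign}(a)\ln(1+|a|)$. Then $|\psi(u)|\le2\Lambda$. Because $\psi'(a)=1/(1+|a|)$,

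$$(a-b)^2\le(1+|a|+|b|)(a-b)(\psi(a)-\psi(b)).$$

Also $\sum_{x,y}\pi(x)P(x,y)(1+|u(x)|+|u(y)|)=3$. Cauchy–Schwarz and reversibility now give

$$\begin{aligned}\mathcal I(v)^2&\le3\sum_{x,y}\pi(x)P(x,y)\big(u(x)-u(y)\big)\big(\psi(u(x))-\psi(u(y))\big)\\&=6\sum_x(v-vP)(x)\,\psi(u(x))\le12\Lambda\|v-vP\|.\qquad∎\end{aligned}$$

Let $W$ be the span of the left eigenvectors of $P_\beta$ with eigenvalue greater than $1-\theta$. Since $\theta\le1/\tau$, its dimension is between 1 and $k$.

**Lemma IV.4.** *Every $v\in W$ satisfies $\frac12\|v\|\le\|vQ\|\le\|v\|$.*

*Proof:* The upper bound holds because $Q$ is stochastic. Normalize $\|v\|=1$, put $\Delta=I-P$, and let $g$ be the column vector of signs of $v\Delta$. Define $h(t)=ve^{-t\Delta}g$ for $t\ge0$. The matrix $e^{-t\Delta}$ is stochastic, so $|h|\le1$. Since $v\in W$,

$$|h^{(j)}(t)|\le\|v\Delta^j\|\le\|\Delta^j(v/\pi)\|_{L^2(\pi)}\le\theta^je^{\Lambda/2}.$$

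On $[0,1/\theta]$, the Taylor polynomial of $h$ at zero of degree $\Lambda$ therefore differs from $h$ by at most $e^{\Lambda/2}/(\Lambda+1)!\le1$. In particular, it is bounded by 2 there.

Markov's polynomial inequality [19] states that a polynomial of degree $n$ bounded by $A$ on an interval of length $\ell$ has derivative bounded by $2n^2A/\ell$ on that interval. Hence

$$\|v-vP\|=|h'(0)|\le4\Lambda^2\theta.$$

Lemma IV.3 then gives $\mathcal I(v)\le\sqrt{48\Lambda^3\theta}\le1/(2Ls)$.

Now $Q$ is a product of $Ls$ matrices $P'$, each making one step of $P$ restricted to the cells of some level. For any of them, $(vP'-v)(y)$ is the sum of $v(x)P(x,y)-v(y)P(y,x)$ over $x$ in the cell of $y$. Thus $\|vP'-v\|\le\mathcal I(v)$. For stochastic $A$ and $B$, one has $\|vAB-v\|\le\|vA-v\|+\|vB-v\|$. Consequently $\|vQ-v\|\le Ls\,\mathcal I(v)\le1/2$. ∎

For a mating $a$ with operator $o$, take $\beta=\beta_o$ and let $v_a$ be the spectral projection of $K_a$ onto $W$. Every distribution has a density of $L^2(\pi)$ norm at most $e^{\Lambda/2}$. Since $t_o\ge t_0$,

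$$\|K_a-v_a\|\le e^{\Lambda/2}(1-\theta)^{t_o}\le\eta. \tag{12}$$

Let $d_W(a)$ be the quantity in Equation 4 with every $K$ replaced by the corresponding $v$. Call an estimate *correct* if

$$\hat d(a)>2\delta\ \Rightarrow\ d_W(a)>\delta,\qquad \hat d(a)\le2\delta\ \Rightarrow\ d(a)\le7\delta.$$

**Lemma IV.5.** *Under the hypotheses of Theorem IV.1, there are polynomial choices of $p$ and $r$ for which each estimate made with $|A_o|<m$ is correct with probability at least $1-\gamma$.*

*Proof:* Take $p=\lceil24k(L+1)^2m^2/(\eta\gamma)^2\rceil$. By Lemma IV.2, each of the at most $m$ count trees has expected error at most $\eta\gamma/(2m)$. So with probability at least $1-\gamma/2$, all of them satisfy $\|q_b-K_bQ\|\le\eta$, and hence $\|q_b-v_bQ\|\le2\eta$. For every $\sigma$, the norm $\|q_a-\sum\sigma_bq_b\|$ is then within $2m\eta=\delta/2$ of $\|(v_a-\sum\sigma_bv_b)Q\|$.

Condition on the trees. Each summand in Equation 6 has mean $\|q_a-\sum\sigma_bq_b\|$, lies in $[0,m]$, and is $m$-Lipschitz in $\sigma$ for the maximum norm. Apply Hoeffding's inequality with accuracy $\delta/4$ on a grid of spacing $\delta/(8m)$. For a suitable

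$$r=O\big(m^2\delta^{-2}(m\log(m/\delta)+\log(1/\gamma))\big),$$

the averages are within $\delta/2$ of their means for all $\sigma$, with probability at least $1-\gamma/2$.

On both events, Lemma IV.4 yields

$$\tfrac12d_W(a)-\delta\le\hat d(a)\le d_W(a)+\delta.$$

Equation 12 gives $|d(a)-d_W(a)|\le\delta/4$, and both implications follow. ∎

### C. Convergence Proof

The proof shows in turn that the archive stays small, that it becomes nearly closed under mating, and that a scheme is unlikely to leave a nearly closed archive.

*Proof of Theorem IV.1:* The stopping rule allows at most $J(m-1)+1\le M$ generations. There are thus at most $2JRM$ estimates, which gives the bound on the cost. By Lemma IV.5, all of them are correct with probability at least $1-\epsilon/2$.

*The archive stays small.* Suppose that all estimates are correct. Let $v_1,\dots,v_n\in W$ be the projections of the matings added to one list, in order. Let $\mathbb B$ be the closed unit ball of $(W,\|\cdot\|)$, and define the symmetric convex bodies

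$$\Gamma_i=\delta\mathbb B+\sum_{l\le i}[-v_l,v_l].$$

Correctness gives $v_i\notin\Gamma_{i-1}$. The translates $\Gamma_{i-1}+v_i$ and $\Gamma_{i-1}-v_i$ are then disjoint, since a common point would express $v_i$ as half the difference of two points of $\Gamma_{i-1}$. Both translates lie in $\Gamma_i$, so each addition at least doubles the volume.

On the other hand, $\|v_i\|\le2$ implies $\Gamma_n\subseteq(\delta+2n)\mathbb B$. Therefore $2^n\le(1+2n/\delta)^k$, and no list reaches length $m$. The algorithm stops in a generation that adds nothing, with $\|c\|\le M$.

*The archive becomes nearly closed.* Call a mating $a$ *covered* if $K_a\le_{7\delta}c$. This holds whenever $d(a)\le7\delta$, because $\sum\sigma_bK_b\le c$. Call a pair $(x,y)$ *bad* if some $(o,x,y)$ or $(o,x,x)$ is not covered.

Consider a generation that begins with $(\nu\times\nu)(\text{bad})>\rho$. It draws no bad pair with probability at most $e^{-\rho R}\le\epsilon/(2M)$. If it draws one and its estimates are correct, it adds a mating. A union bound over the generations shows that, with overall probability at least $1-\epsilon$, the final archive satisfies

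$$\|c\|\le M,\qquad(\nu\times\nu)(\text{bad})\le\rho. \tag{13}$$

Fix such an archive. The set of points $x$ for which some $(o,x,x)$ is not covered also has $\nu$-measure at most $\rho$.

*No scheme escapes.* Run any scheme under the eye of an observer who does not affect it. The observer declares the run *lost* at step $n$ if the chosen mating $a$ is not covered. If $a$ is covered, the observer tosses a coin and declares the run lost with probability $(1-c(z_n)/K_a(z_n))^+$. Let $\Omega_n$ be the event that the run has not been lost by the end of step $n$.

Conditional on any past, the probability that $\Omega_n$ holds and $z_n=z$ is at most $c(z)$. This is also true for $n=0$, since $c\ge\delta_{x_0}$. Conditioning twice gives, for $i\ne j$,

$$\mathbb P(\Omega_i,\ z_i=x)\le c(x),\qquad\mathbb P(\Omega_{\max(i,j)},\ z_i=x,\ z_j=y)\le c(x)c(y). \tag{14}$$

If the run is first lost through an uncovered mating $(o,z_i,z_j)$, then $\Omega_{\max(i,j)}$ holds. By Equations 13 and 14, each of the $N^2$ ordered pairs of indices causes such a loss with probability at most $M^2\rho$. Their total is $\epsilon/2$. The coins cause a loss with probability at most $7\delta N=\epsilon/2$. Hence $\mathbb P(\Omega_N)\ge1-\epsilon$.

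By Equation 14, the probability that $\Omega_N$ holds and the output equals $z$ is at most $(N+1)c(z)\le D\nu(z)$. This proves Equation 9. Equation 13 does not refer to the scheme, so one archive serves for all schemes at once. ∎

Selection can amplify a rare event at every step of a lineage, so the factor $D$ might have been expected to grow exponentially with depth. Closure prevents this, because each new offspring is bounded by the same measure $c$.

### D. Convergence Rates

Domination turns the performance of the best scheme into a guarantee for SEA.

**Corollary IV.6.** *Under the hypotheses of Theorem IV.1, condition on an archive satisfying Equation 13.*

1. *If some scheme with $N$ offspring outputs a point with $f\le y$ with probability at least $2\epsilon$, then the best of $\lceil(D/\epsilon)\ln(1/\epsilon)\rceil$ draws from $\nu$ has $f\le y$ with probability at least $1-\epsilon$.*
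2. *Let $\beta$ be one of the $\beta_o$. If some such scheme has output within total variation distance $\epsilon$ of $\pi_\beta$, then Equation 7 yields, at polynomial cost, a sample within distance $10\epsilon$ of $\pi_\beta$ and an estimate with $\mathbb E|\hat Z/Z_\beta-1|\le7\epsilon$.*

*Proof:* In the first case, Equation 9 gives $\nu(f\le y)\ge\epsilon/D$.

In the second case $\pi\le_{2\epsilon}D\nu$, and applying $Q$ gives $\pi\le_{2\epsilon}D\nu Q$. Choose the population size of the count tree so that $\mathbb E\|q-\nu Q\|\le\epsilon/D$. Then $\kappa=\sum_x(\pi(x)-Dq(x))^+$ has mean at most $3\epsilon$.

Condition on $q$, draw $\lceil D/\epsilon^2\rceil$ points from it, and put $w=\pi/q$. The sample mean of $w$ is $\bar w=\hat Z/Z_\beta$. The truncated weight $\min(w,D)$ has mean $1-\kappa$ and variance at most $D$. The excess $w-\min(w,D)$ has mean at most $\kappa$. Hence $\mathbb E|\bar w-1|\le\epsilon+2\kappa$.

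For a set $A$, let $\bar w_A$ be the sample mean of $w1_A$. Its expectation is within $\kappa$ of $\pi(A)$. The selected point lies in $A$ with probability $\bar w_A/\bar w$, which is within $|\bar w-1|$ of $\bar w_A$. The total variation error is thus at most $\epsilon+3\kappa$. Averaging over $q$ gives both bounds. ∎

Two extensions are immediate. First, $\beta$ may range over all of $[0,\beta_{\max}]$ if $f$ is $(k,\tau)$-modal throughout, and the relaxation length may range over $[t_0,t_{\max}]$. Rounding $\beta$ down to a multiple of $\epsilon/(Nt_{\max}F)$ changes the output of a scheme by at most $\epsilon$ in total variation and leaves polynomially many operators.

Second, points visited during a relaxation are matched as well. Let $h(a)$ be the probability that executing $a$ visits a given target set. By Equation 14, the matings of a scheme visit that set with probability at most

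$$\epsilon+N^3M^2\,\mathbb E_{\nu\times\nu}\sum_o\big(h(o,x,y)+h(o,x,x)\big).$$

If they do so with probability at least $2\epsilon$, polynomially many random matings of parents drawn from $\nu$ will also find it.

It remains to give a condition on the landscape under which a good scheme exists. For a nonnegative function $\mu$, define

$$\mathcal E_\mu(u)=\tfrac14\sum_{x,y}S(x,y)\min\{\mu(x),\mu(y)\}\,(u(x)-u(y))^2.$$

When $\mu$ is a distribution, this is the Dirichlet form of its lazy Metropolis chain. Fix $C\ge1$ and $\varphi\ge0$.

**Definition 3.** *A distribution $\mu$ is a basin at $\beta$ if $\operatorname{Var}_\mu(u)\le C\mathcal E_\mu(u)$ for all $u$, and some set $U$ satisfies*

$$\mu\le C\pi_\beta(\cdot\mid U),\qquad\sum_{x\in U}\pi_\beta(x\mid U)P_\beta(x,X\setminus U)\le\varphi.$$

*A lineage is a sequence of distributions $\mu_0=\delta_{x_0},\mu_1,\dots,\mu_h$ with operators $o_1,\dots,o_h$ such that, for $j\ge1$, $\mu_j$ is a basin at $\beta_{o_j}$ and*

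$$\sum_z\min\{(\mu_{j-1}V_{o_j})(z),\mu_j(z)\}\ge1/C.$$

*Here $V_o$ acts as the mutation $x\mapsto V_o(x,x;\cdot)$.*

The choice $U=X$ admits any well-mixing component of weight at least $1/C$, which is the persistent case. Other choices admit metastable wells of exponentially small weight. When $V_o$ copies its parent, the last condition says that basins at consecutive temperatures overlap.

**Lemma IV.7.** *Let $\mu$ be a basin at $\beta$, let $t\ge1$, and put $\zeta=16C^4(\Lambda^{1/2}t^{-1/4}+t\varphi)$. There is a set $Y$ with $\mu(Y)\ge1-1/(2C)$ such that $\mu\le_\zeta4C^2P^t(y,\cdot)$ for all $y\in Y$.*

*Proof:* For $y\in U$, let $v=P_U^t(y,\cdot)$, $u_y=v/\pi_U$, and $a(y)=\mathbb E_\mu u_y$. By laziness, $\|v-vP_U\|$ is at most the $\ell^1$ distance between the binomial laws with $t$ and $t+1$ fair trials. That distance is at most $t^{-1/2}$.

An indicator satisfies $\mathbb E_\mu|1_A-\mu(A)|=2\operatorname{Var}_\mu(1_A)\le2C\mathcal E_\mu(1_A)$. Integrate this over the level sets of $u_y$, use $\mu\le C\pi_U$, and apply Lemma IV.3 to $P_U$:

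$$\mathbb E_\mu|u_y-a(y)|\le C^2\mathcal I(v)\le C^2\sqrt{12\Lambda}\,t^{-1/4}=:\omega.$$

Let $e(y)$ be the probability that the restriction to $U$ rejects a move within $t$ steps from $y$. The restricted and unrestricted chains agree until then, so

$$a(y)\mu\ \le_\omega\ u_y\mu\ \le\ CP_U^t(y,\cdot)\ \le_{Ce(y)}\ CP^t(y,\cdot). \tag{15}$$

Put $\alpha=1/(4C)$. Stationarity of $\pi_U$ gives $\mathbb E_\mu e\le Ct\varphi$. Hence $e(y)\le Ct\varphi/\alpha$ outside a set of $\mu$-measure at most $\alpha$.

Next let $B=\{y\in U:a(y)<\alpha\}$ and $g=\mu1_B/\pi_U$. The matrix $P_U^t$ is positive semidefinite on $L^2(\pi_U)$ and fixes constants, so

$$\alpha\mu(B)\ge\sum_{y\in B}\mu(y)a(y)\ge\langle g,P_U^tg\rangle_{\pi_U}\ge\mu(B)^2.$$

Thus $\mu(B)\le\alpha$. Let $Y$ be $U$ with both exceptional sets removed, and divide Equation 15 by $a(y)\ge\alpha$. ∎

**Theorem IV.8.** *Let $\ell\ge1$ be an integer and $N=\ell\lceil128C^4\ln(2\ell/\epsilon)\rceil$. Assume the hypotheses of Theorem IV.1, and suppose that every operator satisfies*

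$$\Lambda^{1/2}t_o^{-1/4}+t_o\varphi\le\epsilon/(128C^5). \tag{16}$$

*If the endpoint of some lineage of length at most $\ell$ gives mass at least $3\epsilon$ to $\{f\le y\}$, then the first conclusion of Corollary IV.6 holds. If $\beta$ is one of the $\beta_o$ and $\pi_\beta$ is a mixture of endpoints of lineages of length at most $\ell$, then the second conclusion holds.*

*Proof:* It suffices to give a scheme whose output is within $\epsilon$ of a given endpoint $\mu_h$. A mixture is handled by first drawing the lineage at random.

Equation 16 gives $\zeta\le\epsilon/(8C)$. Let $Y_j$ be the set supplied by Lemma IV.7 for $\mu_j$. The overlap condition implies $(\mu_{j-1}V_{o_j})(Y_j)\ge1/(2C)$. Hence

$$G_{j-1}=\{x:V_{o_j}(x,x;Y_j)\ge1/(4C)\}$$

has $\mu_{j-1}$-measure at least $1/(4C)$. In particular, $x_0\in G_0$. For $x\in G_{j-1}$, averaging Lemma IV.7 over $V_{o_j}(x,x;\cdot\mid Y_j)$ gives

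$$\mu_j\le_\zeta16C^3K_{(o_j,x,x)}.$$

For $j<h$, this mating lands in $G_j$ with probability at least $1/(128C^4)$. The scheme repeats it until that happens. For $j=h$, the scheme accepts an offspring $z$ with probability $\min\{1,\mu_h(z)/(16C^3K_{(o_h,x,x)}(z))\}$. Each attempt succeeds with probability at least $(1-\zeta)/(16C^3)$, and the accepted point has law within $\zeta\le\epsilon/2$ of $\mu_h$. With $N/\ell$ attempts per stage, some stage fails with probability at most $\epsilon/2$. ∎

Polynomial values of $t_o$ satisfy Equation 16 whenever $\varphi$ is below a suitable inverse polynomial. No assumption is made on the weights $\pi_\beta(U)$, and SEA is told nothing about the lineages except the bounds $C$ and $\ell$. Compared with the persistence theorems, the price is the spectral condition on proper cells.

## V. Analytical Validation

This section verifies Definition 1 on standard multimodal landscapes. It then shows that selection on fitness alone cannot give the same guarantee.

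### A. Landscapes with $k$ Peaks

Many benchmarks are lower envelopes of simple functions, among them TwoMax, double funnels, and landscapes of quadratic wells. The following proposition uses the decomposition argument of [5], [8]. It requires no separation between the wells.

**Proposition V.1.** *Let $f=\min(f_1,\dots,f_k)$.*

1. *If $S$ flips one uniformly chosen bit and each $f_i$ is affine, then $f$ is $(k,2kL)$-modal at every $\beta$.*
2. *Let $X$ encode, by binary coordinates, the centers of the $G^d$ equal subcubes of $[0,1]^d$, where $G$ is a power of two. Let $S$ step in a uniformly chosen signed axis direction, staying put at the boundary. If each $f_i$ is convex on $[0,1]^d$ and $\beta f_i$ is $(G/\sqrt d)$-Lipschitz, then $f$ is $(k,60kG^2d^3)$-modal at $\beta$.*

*Proof:* Fix a cell. Put $g=e^{-\beta f}$ and $g_i=e^{-\beta f_i}$ on the cell, and set both to zero outside it. Suppose that the Metropolis chain of each $g_i$ on the cell has spectral gap at least $1/\tau_0$. If $\sum_xg_i(x)u(x)=0$ for all $i$, then

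$$\sum_xgu^2\le\sum_i\sum_xg_iu^2\le\tau_0\sum_i\mathcal E_{g_i}(u)\le k\tau_0\mathcal E_g(u).$$

This holds on a subspace of codimension at most $k$. By the Courant–Fischer theorem, at most $k$ eigenvalues exceed $1-1/(k\tau_0)$.

In the first case, $g_i$ is a product measure and each free coordinate has gap at least $1/(2L)$.

In the second case, the cell is a box. The isoperimetric inequality for log-concave measures [20] states that a cut of a convex body of diameter $\Delta$ has weighted area at least $2/\Delta$ times the mass of its smaller side. On each subcube, $e^{-\beta f_i}$ is within a factor $e^{1/2}$ of its value at the center. So for any set $A$ in the cell, the sum of $\min\{g_i(x),g_i(y)\}$ over neighboring pairs across its boundary is at least

$$\frac{2}{eG\sqrt d}\min\{g_i(A),g_i(A^c)\}.$$

The conductance is therefore at least $1/(2eGd^{3/2})$. The gap is at least half the squared conductance [21], so $\tau_0=60G^2d^3$ suffices. ∎

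### B. Selection on Fitness Alone

Say that an algorithm *selects on fitness alone* if two conditions hold. Each point it evaluates is either uniformly random or a proposal from $S$ at an earlier point. Its choices depend only on observed fitness values, earlier choices, and its own coins. This includes simulated annealing, parallel tempering, and population annealing from random starts, with any schedule and population size. No relaxation requirement is imposed on such an algorithm.

**Theorem V.2.** *For every sufficiently large power of two $n$, there are a proposal $S$ and functions $f_z$, $z\in\{0,1\}^n$, on strings of length $n+\log_2n+1$, with the following properties.*

1. *With a single operator consisting only of Metropolis steps, and with parameters independent of $z$, SEA minimizes $f_z$ from any start in $n^{O(1)}$ evaluations with probability at least $0.9$.*
2. *Every algorithm that selects on fitness alone evaluates a minimizer within $T$ evaluations with probability at most $T2^{-n}$.*

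*Proof:* The states are triples $(x,i,b)\in\{0,1\}^n\times\{1,\dots,n\}\times\{0,1\}$, encoded in that order. With probability $1/2$, the proposal redraws $(i,b)$ uniformly. Otherwise it flips $x_i$ if $b=1$ and stays put if $b=0$. This proposal is symmetric.

Define the *ring* of $x$ as $\lceil|x\oplus z|/2\rceil$. Let $w(x,i)$ be 1 if flipping $x_i$ changes the ring, and 0 otherwise. Set

$$g(x,i,1)=w(x,i),\qquad g(x,i,0)=1-w(x,i),\qquad f_z=g+\tfrac1n1_{\{x\ne z\}}.$$

The minimizers are the states with $x=z$ and $g=0$.

*Lower bound.* A flip preserves $g$, and a redraw makes $g$ a fair coin. Thus the probability of proposing a point in a given level set of $g$ depends only on the current value of $g$.

Run the algorithm on $g+1/n$. By induction, conditional on its observations, each evaluated point is uniform on its level set. Indeed, a new value carries no further information about the old points, and the symmetry of $S$ makes the new point uniform on its own level set. In each level set, a fraction $2^{-n}$ of the states have $x=z$. The runs on $g+1/n$ and $f_z$ agree until such a state is evaluated, which proves the second claim.

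*Few slow modes.* Let $0\le\beta\le n$. The claim is that $f_z$ is $(2n,O(n^2))$-modal. A cell that fixes $x$ has at most $2n$ states, so consider a cell in which $x$ ranges over a subcube of dimension $n'\ge1$. The weights $\omega=e^{-\beta g}$ are within a factor $e$ of $e^{-\beta f_z}$. It is therefore enough to work with the form $\mathcal E=\mathcal E_\omega$ on the cell.

Let $\bar u(x)$ be the mean of $u$ over the $n$ states above $x$ that have $g=0$. The redraw moves and Jensen's inequality give $\sum\omega\,(u-\bar u)^2\le16\mathcal E(u)$. Each subcube edge inside a ring corresponds to its own flip move between two states with $g=0$. Hence the squared differences of $\bar u$ along these edges sum to $O(\mathcal E(u))$.

A ring that meets the subcube does so in a single point or in two adjacent Hamming layers. The graph on one layer that joins points at distance two has Laplacian gap $n'$, unless it is a single point [22]. Route each such pair in the lower layer through its common neighbor in the upper layer. This uses each edge at most $n'$ times. Then compare each upper point with one lower neighbor. If $\bar u$ sums to zero on each ring, these comparisons give $\sum_x\bar u(x)^2=O(n)\mathcal E(u)$, and so $\sum\omega u^2=O(n^2)\mathcal E(u)$. At most $2n$ linear conditions were imposed, which proves the claim.

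*Upper bound.* Use one operator that copies its parent and relaxes it for $t=n^{13}$ steps at $\beta=\ln t$. From any state outside ring zero, some sequence of at most five moves flips one or two incorrect bits, lowers the ring by one, and ends with $g=0$. The relaxation begins with that sequence with probability at least $(8nt^2)^{-5}$.

After that, the ring cannot change until $g$ rises, which has probability at most $1/(2t)$ per step. So each offspring ends one ring lower, with $g=0$, with probability at least $\frac12(8nt^2)^{-5}$. A scheme that knows $z$ thus reaches a minimizer with probability at least $1/2$ using $N=n^{O(1)}$ offspring.

Take $\epsilon=1/20$. Here $\Lambda=O(n)$ and $\tau=O(n^2)$, so Equation 8 gives $t_0=O(n^{12})\le t$ for large $n$. Theorem IV.1 and Corollary IV.6 now give the first claim. ∎

## VI. Future Work

Neither hypothesis of Theorem IV.1 can simply be deleted. Consider a function that is constant except at one hidden minimizer, with one-bit mutation as the variation operator. Without relaxation, a clairvoyant scheme walks to the minimizer with $O(L^2)$ offspring, whereas every black-box algorithm needs $\Omega(2^L)$ evaluations. Yet this function is $(1,2L)$-modal at $\beta=0$ under one-bit proposals. If instead $S=I$, relaxation has no effect and $k=2^L$, so the same example forces a cost of $\Omega(k)$.

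It remains open whether the spectral condition is needed on every cell or only on most of them. Continuous spaces are treated here only through grids. The exponents in $t_0$ and in the population sizes are probably far from optimal, and sharing count trees between novelty estimates would be a first step toward a practical implementation.

## VII. Conclusion

Evolutionary annealing rests on the idea that a search should keep every region it has found and correct for how often each has been sampled. This paper showed how to compute that correction in high dimension when every cell of a partition tree has few slow modes. If offspring are also relaxed for long enough, an archive of $O(k\log(kN/\epsilon))$ matings per operator matches every selection rule with $N$ offspring at polynomial cost. On such landscapes, what can be reached in polynomial time is determined by the operators, and complete knowledge of the fitness function gives selection at most a polynomial advantage.
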